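# A short proof of the second order asymptotics of stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Shapiro's limit theorems for the optimal value, to second order, and the optimal solutions of a randomly approximated optimization problem. The assumptions are the original ones. The feasible set is compact and second order regular, and the objective is Lipschitz, has a unique minimizer, and is twice continuously differentiable with quadratic growth near it. The rescaled approximation error is differentiable at the minimizer and converges in distribution in the Lipschitz norm. For the optimal solutions, the limit problem is also assumed to have a unique solution. The proof consists of one chain of inequalities and a covering argument, and uses no Delta theorem, almost sure representation or separability. For i.i.d. sampling with a nonsingular covariance of the gradient, we also show that the uniqueness assumption on the limit problem can be dropped.

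## 1 Introduction

Let $S\subset\mathbb R^m$ be a nonempty compact set. We compare the *true* problem

$$\operatorname*{Min}_{x\in S} f(x) \tag{1.1}$$

with the *approximating* problems

$$\operatorname*{Min}_{x\in S} \hat f_N(x), \tag{1.2}$$

whose objectives are random. Let $x_0$ be the optimal solution of (1.1), and let $\hat v_N$ and $\hat x_N$ be the optimal value and a measurable optimal solution of (1.2). The main case is that of an expectation and its average over an i.i.d. sample,

$$f(x)=\mathbb E\{g(x,\omega)\},\qquad \hat f_N(x)=N^{-1}\sum_{i=1}^N g(x,\omega_i). \tag{1.3}$$

**Example 1.1** Let $S$ be the Euclidean unit ball and $g(x,\omega)=-x^T\omega$, where $\omega$ has finite second moments and its mean $\mu$ is a unit vector. Then $x_0=\mu$. The gradient of $f$ is nonzero and its Hessian vanishes, so it is the curvature of $S$ alone that keeps $\hat x_N$ close to $x_0$. A general limit theorem has to account for this effect.

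The main result of Shapiro [14], Theorem 4.3 with its i.i.d. version Theorem 4.4, is such a theorem. Under the assumptions recalled in sections 2 and 3, it identifies the limit laws of $\hat v_N-\hat f_N(x_0)$ and $\hat x_N-x_0$, suitably rescaled, with the optimal value and the optimal solution of a random problem on the critical cone.

The proof in [14] has three layers. A differentiability theorem for the optimal value and solution maps is quoted from Bonnans and Shapiro [3]. It is inserted into first and second order Delta theorems in Banach spaces. These in turn are derived from the Skorohod–Dudley representation theorem. The textbook account [15, Chapter 5] follows the same route. Other approaches treat smooth constraints (Shapiro [13]), generalized equations (King and Rockafellar [9]), the case $\nabla f(x_0)=0$ (Geyer [7]), two-stage programs (Dentcheva and Römisch [6]), and convex losses on convex sets (Brunel [4]).

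We prove the two theorems in full in two short steps. In section 2, a single Taylor formula is evaluated at the minimizer and at a competitor, and this gives all the deterministic facts at once. In section 3, the portmanteau inequality carries them over to random perturbations. Each step adapts a classical idea, credited after its proof. Our contribution is to show that these two steps suffice. Section 4 contains a supplement that the main proof does not need.

## 2 Second order expansion of the optimal value

We write $|\cdot|$ for the Euclidean norm. Let $W:=W^{1,\infty}(S)$ be the space of Lipschitz functions on $S$, where $\|y\|$ is the sum of $\sup_S|y|$ and the Lipschitz constant of $y$. Throughout, $f\in W$. Put $\vartheta(y):=\min_{x\in S}y(x)$. Let $K$ be the subspace of those $y\in W$ for which some vector $\nabla y(x_0)$ satisfies

$$y(x)=y(x_0)+(x-x_0)^T\nabla y(x_0)+o(|x-x_0|),\qquad x\in S.$$

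The contingent cone $T_S(x_0)$ consists of all limits of sequences $(x_n-x_0)/t_n$ with $x_n\in S$ and $t_n\downarrow0$. The second order tangent set in a direction $d$ is

$$T^2_S(x_0,d):=\left\{w:\ \operatorname{dist}\left(x_0+td+\tfrac12t^2w,\,S\right)=o(t^2)\ \text{ as } t\downarrow 0\right\}.$$

The assumptions on the true problem are those of [14].

**(i)** The point $x_0$ is the only optimal solution of (1.1).

**(ii)** The function $f$ is twice continuously differentiable in a neighborhood of $x_0$.

**(iii)** For some $c>0$, we have $f(x)\ge f(x_0)+c|x-x_0|^2$ for all $x\in S$ near $x_0$.

**(iv)** The set $S$ is second order regular at $x_0$. That is, if $d\in T_S(x_0)$, $t_n\downarrow0$, $t_nw_n\to0$ and $x_0+t_nd+\frac12t_n^2w_n\in S$, then $\operatorname{dist}(w_n,T_S^2(x_0,d))\to0$.

Set $a:=\nabla f(x_0)$ and $H:=\nabla^2f(x_0)$, and let $C:=\{d\in T_S(x_0):a^Td=0\}$ be the critical cone. The *limit problem* associated with $\zeta\in\mathbb R^m$ is

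$$\varphi(\zeta):=\inf_{d\in C}\left\{2\zeta^Td+q(d)\right\},\qquad\text{where}\quad q(d):=d^THd+\inf_{w\in T^2_S(x_0,d)}a^Tw. \tag{2.1}$$

The last assumption is needed only for statements about optimal solutions.

**(v)** For every $\zeta\in\mathbb R^m$, problem (2.1) has a unique optimal solution $\bar d(\zeta)$.

For $t>0$ and $\eta\in W$ define

$$V_t(\eta):=2t^{-2}\left[\vartheta(f+t\eta)-f(x_0)-t\eta(x_0)\right]. \tag{2.2}$$

**Theorem 2.1** *Suppose that* (i)–(iv) *hold. Let $\delta\in K$ and $\zeta=\nabla\delta(x_0)$. Let $t_n\downarrow0$ and $\eta_n\to\delta$ in $W$, and let $x_n$ minimize $f+t_n\eta_n$ over $S$. Then $\varphi(\zeta)$ is finite and $V_{t_n}(\eta_n)\to\varphi(\zeta)$. Moreover, the sequence $(x_n-x_0)/t_n$ is bounded and each of its cluster points solves* (2.1).

**Proof.** We may take $x_0=0$ and $f(0)=0$. By (i) and compactness of $S$, after decreasing $c$ the inequality in (iii) holds on all of $S$. Put

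$$F_n(x):=2t_n^{-2}\left[f(x)+t_n\eta_n(x)-t_n\eta_n(0)\right],$$

so that $V_{t_n}(\eta_n)=F_n(x_n)=\min_S F_n$. From $F_n(x_n)\le F_n(0)=0$ we get

$$c|x_n|^2\le f(x_n)\le t_n\|\eta_n\|\,|x_n|.$$

Hence $x_n=O(t_n)$, $f(x_n)=O(t_n^2)$ and $F_n(x_n)=O(1)$. Pass to any subsequence along which $x_n/t_n$ converges, say to $d^*$. Then $d^*\in T_S(0)$ and $a^Td^*=\lim f(x_n)/t_n=0$, so $d^*\in C$.

Whenever $d\in C$, $t_nw_n\to0$ and $z_n=t_nd+\frac12t_n^2w_n\in S$, we have

$$F_n(z_n)=2\zeta^Td+d^THd+a^Tw_n+o(1). \tag{2.3}$$

Indeed, $z_n/t_n\to d$ and $a^Td=0$, so Taylor's formula gives $2f(z_n)/t_n^2=a^Tw_n+d^THd+o(1)$. Also, $[\eta_n(z_n)-\eta_n(0)]/t_n$ differs by at most $\|\eta_n-\delta\|\,|z_n|/t_n$ from $[\delta(z_n)-\delta(0)]/t_n$, which tends to $\zeta^Td$.

We use (2.3) twice. First, it applies to $x_n$, with direction $d^*$ and $w_n=2(x_n/t_n-d^*)/t_n$. By (iv), these $w_n$ lie within $o(1)$ of $T_S^2(0,d^*)$. Second, for any $d\in C$ and $w\in T^2_S(0,d)$, the definition of $T_S^2$ supplies points $z_n\in S$ of the above form with $w_n\to w$. Since $F_n(x_n)\le F_n(z_n)$, it follows that

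$$\varphi(\zeta)\le 2\zeta^Td^*+q(d^*)\le\liminf F_n(x_n)\le\limsup F_n(x_n)\le 2\zeta^Td+d^THd+a^Tw. \tag{2.4}$$

The infimum of the last expression over $d$ and $w$ is $\varphi(\zeta)$. Therefore $d^*$ solves (2.1), and $F_n(x_n)\to\varphi(\zeta)$ along the subsequence. This limit is finite because $F_n(x_n)=O(1)$. Every subsequence has a further subsequence of this kind, and the result follows. ∎

For $\delta\in K$ we write

$$V(\delta):=\varphi(\nabla\delta(x_0))\qquad\text{and, under (v),}\qquad D(\delta):=\bar d(\nabla\delta(x_0)).$$

These are the limits of $V_{t_n}(\eta_n)$ and $(x_n-x_0)/t_n$. In particular, they do not depend on the choice of $\nabla\delta(x_0)$ when $S$ is too thin to determine this vector.

By (2.2), theorem 2.1 says that $\vartheta$ has first and second order Hadamard directional derivatives $\vartheta'_f(\delta)=\delta(x_0)$ and $\vartheta_f''(\delta)=V(\delta)$ tangentially to $K$. Under (v), it also says that any selection of optimal solutions has derivative $D(\delta)$. So we have proved Theorem 4.2 of [14], the result quoted there from [3].

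The use of parabolic paths for the upper bound, and of second order regularity for the lower bound, belongs to the perturbation theory of Bonnans, Cominetti and Shapiro [2], [3]. The chain (2.4) is the usual argument for convergence of minima under epi-convergence [12, Chapter 7]. The corresponding epi-differentiability of sets is studied by Mohammadi, Mordukhovich and Sarabi [10].

## 3 Asymptotics of the optimal value and optimal solutions

Random elements of $W$ are Borel measurable, and $\Rightarrow$ denotes convergence in distribution. We use the portmanteau theorem, which holds in every metric space [1, Theorem 2.1]. It states that $X_N\Rightarrow Y$ if and only if

$$\liminf_{N\to\infty} P(X_N\in U)\ge P(Y\in U)\quad\text{for every open set } U. \tag{3.1}$$

Equivalently, $\limsup P(X_N\in A)\le P(Y\in A)$ for every closed set $A$.

Note that $K$ is closed in $W$. The seminorm $\limsup_{x\to x_0}|y(x)-y(x_0)|/|x-x_0|$, taken to be zero if $x_0$ is isolated, is at most $\|y\|$. Its kernel is therefore closed, and $K$ is the sum of this kernel and the finite dimensional space of linear functions.

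The following is Theorem 4.3 of [14].

**Theorem 3.1** *Suppose that* (i)–(iv) *hold. Let $\tau_N$ be positive numbers tending to infinity, and let $\hat f_N$ be random elements of $W$ that belong to $K$ with probability one (w.p.1). Suppose that $X_N:=\tau_N(\hat f_N-f)\Rightarrow Y$ in $W$. Then $Y\in K$ w.p.1,*

$$\tau_N^2\left[\hat v_N-\hat f_N(x_0)\right]\Rightarrow\tfrac12V(Y), \tag{3.2}$$

*and*

$$\hat v_N=\hat f_N(x_0)+\tfrac12V(\hat f_N-f)+o_p(\tau_N^{-2}). \tag{3.3}$$

*If* (v) *also holds, then*

$$\tau_N(\hat x_N-x_0)\Rightarrow D(Y). \tag{3.4}$$

**Proof.** Statements about $D$ are made under (v), and those about $V$ do not use them. Since $K$ is closed and $X_N\in K$ w.p.1, the portmanteau theorem gives $Y\in K$ w.p.1.

Fix $\varepsilon>0$. By theorem 2.1, each $\delta\in K$ has a radius $r(\delta)>0$ such that

$$|V_t(\eta)-V(\delta)|\le\varepsilon,\qquad |(x-x_0)/t-D(\delta)|\le\varepsilon \tag{3.5}$$

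whenever $0<t<r(\delta)$, $\|\eta-\delta\|<r(\delta)$ and $x$ minimizes $f+t\eta$ over $S$. If also $\eta\in K$, we can let $t\downarrow0$ in (3.5) to obtain

$$|V(\eta)-V(\delta)|\le\varepsilon,\qquad|D(\eta)-D(\delta)|\le\varepsilon. \tag{3.6}$$

Thus $V$ and $D$ are continuous on $K$.

Let $U_k$ be the union of the open balls with center $\delta\in K$ and radius $r(\delta)>1/k$. These open sets increase with $k$ and cover $K$. Suppose that $\tau_N>k$ and $X_N\in U_k\cap K$. Then (3.5) and (3.6), with $\eta=X_N$ and $t=1/\tau_N$, show that both

$$2\tau_N^2\left[\hat v_N-\hat f_N(x_0)\right]-V(X_N)\qquad\text{and}\qquad\tau_N(\hat x_N-x_0)-D(X_N) \tag{3.7}$$

have norm at most $2\varepsilon$. By (3.1), $\liminf_N P(X_N\in U_k)\ge P(Y\in U_k)$, and the right side tends to one as $k\to\infty$. Hence both differences in (3.7) tend to zero in probability.

Preimages of closed sets under $V$ and $D$ are closed in $W$, so $V(X_N)\Rightarrow V(Y)$ and $D(X_N)\Rightarrow D(Y)$. Slutsky's lemma now gives (3.2) and (3.4). Finally, (2.2) shows that $V_t(s\eta)=s^2V_{st}(\eta)$ for $s>0$. Hence $V(X_N)=\tau_N^2V(\hat f_N-f)$, which gives (3.3). ∎

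The covering argument is a variant of Rubin's extended continuous mapping theorem; see [1, Theorem 5.5] and [16, Theorem 1.11.1]. That theorem is also used in [16] to prove the first order Delta theorem. Here the one estimate (3.5) gives both the negligibility of the remainders and the continuity of the limits.

Theorem 4.4 of [14] is an immediate consequence.

**Theorem 3.2** *Suppose that* (i)–(iv) *hold and that $f$ and $\hat f_N$ are given by* (1.3)*. Suppose that w.p.1 the function $g(\cdot,\omega)$ is Lipschitz on $S$ and differentiable at $x_0$, and that $\nabla_xg(x_0,\omega)$ has mean $\nabla f(x_0)$ and finite covariance matrix $\Sigma$. Suppose also that $N^{1/2}(\hat f_N-f)$ are random elements of $W$ that converge in distribution. Let $Z\sim N(0,\Sigma)$ and $\zeta_N:=\nabla\hat f_N(x_0)-\nabla f(x_0)$. Then*

$$N\left[\hat v_N-\hat f_N(x_0)\right]\Rightarrow\tfrac12\varphi(Z),\qquad \hat v_N=\hat f_N(x_0)+\tfrac12\varphi(\zeta_N)+o_p(N^{-1}).$$

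*If* (v) *also holds, then $N^{1/2}(\hat x_N-x_0)\Rightarrow\bar d(Z)$.*

**Proof.** Take $\tau_N=N^{1/2}$ in theorem 3.1 and put $Z_N:=N^{1/2}\zeta_N$. The expansion of $\hat v_N$ is (3.3). In (3.7) we have $V(X_N)=\varphi(Z_N)$ and $D(X_N)=\bar d(Z_N)$. The functions $\varphi$ and $\bar d$ are continuous, as is seen by restricting $V$ and $D$ to linear functions. By the central limit theorem in $\mathbb R^m$ we have $Z_N\Rightarrow Z$, and both limits follow. ∎

## 4 Examples and a discussion

Besides being shorter, the above argument avoids a technical obstacle. The Delta theorems in [14] are stated for separable spaces, while $W$ and $K$ need not be separable. For $S=[-1,1]$ and $x_0=0$, the functions $|x-s|$, $0<s\le1$, belong to $K$ and are at mutual distance at least two. The route through those theorems therefore needs an additional argument. Inequality (3.1) applies as it stands.

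Let us return to example 1.1. There $f(x)-f(\mu)\ge\frac12|x-\mu|^2$ on $S$, and $C=\mu^\perp$. Expanding $|\mu+td+\frac12t^2w|^2$ verifies (iv) and gives $T_S^2(\mu,d)=\{w:\mu^Tw\le-|d|^2\}$ for $d\in C$. Hence $q(d)=|d|^2$. With $\Pi$ the orthogonal projection onto $\mu^\perp$, theorem 3.2 yields

$$N\left[\hat v_N-\hat f_N(\mu)\right]\Rightarrow-\tfrac12|\Pi Z|^2,\qquad N^{1/2}(\hat x_N-\mu)\Rightarrow-\Pi Z.$$

For nonconvex sets, assumption (v) can fail. Let $S=\{x\in[-1,1]^2:x_1x_2=0\}$ and $g(x,\omega)=|x|^2+x^T\omega$, with $\omega$ standard normal. Then (i)–(iv) hold, but (2.1) has two solutions whenever $|\zeta_1|=|\zeta_2|\ne0$. The next result covers such cases.

**Proposition 4.1** *Suppose that the assumptions of theorem* 3.2 *hold, except possibly* (v)*, and that $\Sigma$ is nonsingular. Then w.p.1 the function $\varphi$ is differentiable at $Z$, and $\frac12\nabla\varphi(Z)$ is the only solution of* (2.1) *for $\zeta=Z$. Moreover,*

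$$N^{1/2}(\hat x_N-x_0)\Rightarrow\tfrac12\nabla\varphi(Z).$$

**Proof.** The function $\varphi$ is a finite infimum of affine functions, in the sense that its values are finite. It is thus concave on $\mathbb R^m$, and hence differentiable almost everywhere [11, Theorem 25.5]. By theorem 2.1, problem (2.1) has a solution $d$. Any solution satisfies $\varphi(\zeta+h)\le\varphi(\zeta)+2h^Td$ for all $h$, so $d=\frac12\nabla\varphi(\zeta)$ at points of differentiability. Since $Z$ has a density, the first assertion follows.

Put $t:=N^{-1/2}$, $d_N:=(\hat x_N-x_0)/t$ and $\ell_h(x):=h^T(x-x_0)$. Testing the function $\hat f_N+t\ell_h$ at $\hat x_N$ gives $V_t(X_N+\ell_h)\le V_t(X_N)+2h^Td_N$. Applying (3.3) to both $\hat f_N$ and $\hat f_N+t\ell_h$, we obtain, for each fixed $h$,

$$2h^Td_N\ge\varphi(Z_N+h)-\varphi(Z_N)+o_p(1).$$

Let $e_1,\dots,e_m$ be the coordinate vectors, and let $\Delta_s(z)$ be the vector with components $[\varphi(z+se_j)-\varphi(z)]/s$. For fixed $s>0$, the choices $h=\pm se_j$ give

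$$|2d_N-\Delta_s(Z_N)|\le|\Delta_{-s}(Z_N)-\Delta_s(Z_N)|+o_p(1).$$

Hence, for any $1$-Lipschitz function $\psi$ with $|\psi|\le1$,

$$\limsup_{N\to\infty}\left|\mathbb E\,\psi(2d_N)-\mathbb E\,\psi(\Delta_s(Z))\right|\le\mathbb E\min\left\{2,\,|\Delta_{-s}(Z)-\Delta_s(Z)|\right\}.$$

As $s\downarrow0$, both $\Delta_s(Z)$ and $\Delta_{-s}(Z)$ tend to $\nabla\varphi(Z)$ w.p.1. By bounded convergence, $\mathbb E\,\psi(2d_N)\to\mathbb E\,\psi(\nabla\varphi(Z))$, as required. ∎

Recovering gradients from a limit of concave functions is a standard device; compare [11, Theorem 25.7]. Almost sure uniqueness of random minimizers is also a known phenomenon; see Kim and Pollard [8], Geyer [7] and Cox [5].
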